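\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\mco}{mco}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\NE}{NE}
\newcommand{\cconv}{\overline{\conv}\,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An exact reduction of quasi-concave better-reply secure games to smooth concave games in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

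\begin{document}
\maketitle

\begin{abstract}
We prove that every bounded, quasi-concave, better-reply secure game on finite-dimensional compact convex strategy sets has exactly the same Nash equilibria as a smooth concave game on the same strategy sets. Moreover, these discontinuous games retract onto the continuous concave games, in the uniform norm, by a map that preserves every equilibrium set. On metrizable compact convex subsets of locally convex spaces, the reduction to continuous games holds when the upper level sets are measure convex. Without that assumption there are counterexamples as soon as one strategy set is infinite-dimensional and another has two points.
\end{abstract}

\section{Introduction}

The theorem of Debreu, Fan and Glicksberg \cite{Debreu,Fan,Glicksberg} gives a Nash equilibrium when strategy sets are compact and convex and payoffs are continuous and quasi-concave. Since Dasgupta and Maskin \cite{DM}, much work has gone into removing continuity. The central condition is Reny's better-reply security \cite{Reny99}. It was weakened by McLennan, Monteiro and Tourky \cite{MMT} and by Barelli and Meneghel \cite{BM}, and was given an ordinal form, called correspondence security, by Reny \cite{Reny16}; see also Carmona and Podczeck \cite{CP}.

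\medskip

Cotrina \cite{Cotrina} observed that one of these extensions leads back to the classical case. By a theorem of Scalzo, each payoff of a pseudo-continuous game, in the sense of Morgan and Scalzo \cite{MS}, is a strictly increasing function of a continuous payoff. Such a game therefore has the same equilibria as a continuous one. Cotrina and Fierro \cite{CF} later reduced continuous generalized Nash games to ordinary ones in the same sense. It is natural to ask whether this is a peculiarity of pseudo-continuity, or whether it is also true of Reny's class.

Rescaling cannot answer the question. In a better-reply secure game, best replies may fail to exist and their graphs need not be closed. Well-behaved auxiliary objects do appear in the literature, such as the correspondences of \cite{MMT,BM}, Reny's surrogate game \cite{Reny16} and de Castro's approximating games \cite{deCastro}. However, their purpose is to locate one equilibrium, and they do not reproduce the equilibrium set. Nor can that set be prescribed freely: the equilibrium sets of continuous quasi-concave games obey convexity restrictions and also topological ones (Remark \ref{spheres}).

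\medskip

We show that the answer depends exactly on the dimension. In finite dimension, every bounded quasi-concave better-reply secure game, and more generally every quasi-concave correspondence secure game, has the same equilibria as a game whose payoffs are $C^\infty$ and concave in the player's own strategy (Corollary \ref{finite}). The players and the strategy sets are unchanged, and nothing is assumed about the equilibrium set. On the other hand, if one strategy set is infinite-dimensional and another has at least two points, then the equilibrium set of some quasi-concave better-reply secure game is not that of any continuous quasi-concave game (Theorem \ref{sharp}). On metrizable strategy sets the reduction to a continuous concave game is restored when the upper level sets are measure convex (Theorem \ref{main}). This covers quasi-concave payoffs that are upper semicontinuous in the own strategy, as well as mixed extensions of bounded Borel games on compact metric spaces.

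\medskip

The reduction can be carried out for all games at once. Let $\B$ be the space of bounded better-reply secure games with measure convex upper level sets, under the uniform norm. In finite dimension the last condition is just quasi-concavity. Let $\K$ be the subspace of continuous concave games, or that of continuous quasi-concave games. In Theorem \ref{retract} we construct a continuous retraction $\Psi:\B\to\K$ such that
\[
\NE(\Psi(\theta))=\NE(\theta)\quad\mbox{and}\quad \|\Psi(\theta)-\theta\|\leq 9\,d(\theta,\K),\quad\mbox{for all }\theta\in\B.
\]
Thus the equilibrium correspondence on $\B$ is the classical one composed with a continuous map.

\medskip

Our method belongs to the inverse theory of Berge's maximum theorem, initiated by Komiya \cite{Komiya} and continued in \cite{Yamauchi,CF}. There, a closed convex-valued correspondence is given, and one looks for a function having it as its argmax. Here the difficulty is to find the correspondences. The gluing argument of \cite{MMT,BM} produces correspondences whose fixed points lie near the equilibrium set, but passing to their limits can create false equilibria. The new ingredient is a selection theorem (Theorem \ref{selection}) which joins all these approximations to the exact equilibrium set without creating any.

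\medskip

Section \ref{pre} fixes the terminology. Section \ref{inverse} contains the selection theorem. In Section \ref{games} we prove the reduction and give the infinite-dimensional counterexample. Section \ref{retraction} deals with the retraction and its consequences for stability.

\section{Definitions and preliminary results}\label{pre}

Throughout, $C_1,\dots,C_p$ are non-empty, compact, convex and metrizable subsets of Hausdorff locally convex spaces, and $C=\prod_iC_i$. Countably many continuous linear functionals separate the points of $C_i$, so $C_i$ is affinely homeomorphic to a subset of $\ell^2$. Hence we assume that each $C_i$ is a compact convex subset of a real Hilbert space. All metrics are denoted by $d$, and products carry the sum metric.

A subset $A$ of a compact convex set is \emph{measure convex} (see \cite{FP}) if $\cconv K\subset A$ for every compact set $K\subset A$. Measure convex sets are convex, and closed convex sets are measure convex. The property is preserved by intersections, so every set $A$ lies in a smallest measure convex set, denoted by $\mco A$. In finite dimension the convex hull of a compact set is compact, and therefore $\mco A=\conv A$.

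\medskip

Let $Y$ be a metric space and $Z$ a non-empty compact convex subset of a Hilbert space. We identify a correspondence $G:Y\tos Z$ with its graph, so that $G(y)=\{z:(y,z)\in G\}$, and we put $\dom G=\{y:G(y)\neq\emptyset\}$. Since $Z$ is compact, a closed $G$ is upper hemicontinuous and has closed domain. We call $G$ a \emph{Kakutani correspondence} if it is closed and has non-empty convex values. By the Kakutani--Fan--Glicksberg theorem \cite{Fan,Glicksberg}, every Kakutani correspondence $Z\tos Z$ has a fixed point. By Berge's maximum theorem \cite{AB}, if $f:Y\times Z\to\R$ is continuous, then $y\mapsto\max_zf(y,z)$ is continuous and the argmax correspondence is closed.

\medskip

A \emph{game} is a $p$-tuple $\theta$ of functions $\theta_i:C\to\R$. Its set of \emph{Nash equilibria} is
\[
\NE(\theta)=\{x\in C:~\theta_i(x)\geq\theta_i(z,x_{-i})\mbox{ for all }i\mbox{ and all }z\in C_i\}.
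\]
The game is said to be:
\begin{itemize}
\item \emph{concave} or \emph{quasi-concave} if every function $\theta_i(\cdot,x_{-i})$ is so;
\item \emph{measure quasi-concave} if every set $\{z\in C_i:\theta_i(z,x_{-i})\geq\alpha\}$ is measure convex;
\item \emph{pseudo-continuous} \cite{MS} if the sets $\{\theta_i\geq\alpha\}$ and $\{\theta_i\leq\alpha\}$ are closed, for all $i$ and all $\alpha\in\theta_i(C)$;
\item \emph{better-reply secure} \cite{Reny99} if, whenever $(x,u)\in C\times\R^p$ lies in the closure of the graph of $\theta$ and $x\notin\NE(\theta)$, some player $i$ can secure a payoff $\alpha>u_i$ at $x$. Here \emph{securing} $\alpha$ means having a strategy $z\in C_i$ with $\theta_i(z,x'_{-i})\geq\alpha$ for all $x'$ near $x$;
\item \emph{correspondence secure} \cite{Reny16} if every $x\notin\NE(\theta)$ admits a neighbourhood $U$ and Kakutani correspondences $D_i:U\tos C_i$ such that, for each $x'\in U$, some player $i$ satisfies
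\[
\theta_i(z,x''_{-i})>\theta_i(x'),\mbox{ for all }x''\in U\mbox{ and all }z\in D_i(x'').
\]
\end{itemize}
In \cite{Reny16} only the convex hull of the deviation correspondence is required to be closed. For quasi-concave games this makes no difference.

We denote by $\B$ the set of bounded, measure quasi-concave, better-reply secure games on $C$, with the distance given by $\|\theta\|=\max_i\sup_C|\theta_i|$. It contains all continuous quasi-concave games.

\begin{remark}\label{examples}
A quasi-concave game is measure quasi-concave if $C$ is finite-dimensional, or if each $\theta_i(\cdot,x_{-i})$ is upper semicontinuous. The mixed extension of a game with bounded Borel payoffs on compact metric spaces is also measure quasi-concave. Indeed, let $K$ be a weak$^*$ compact set of probability measures. Each $\mu\in\cconv K$ is the barycentre of a probability $m$ on $K$, and the formula $\int f\,d\mu=\int_K(\int f\,d\nu)\,dm(\nu)$ extends from continuous to bounded Borel $f$ by the monotone class theorem.
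\end{remark}

We will need the following known form of Cellina's approximation theorem \cite{Cellina}. We include the proof because the domain is not compact.

\begin{lemma}[Cellina]\label{cellina}
Let $G:Y\tos Z$ be a Kakutani correspondence and $\Omega\subset Y\times Z$ an open set containing $G$. Then $\Omega$ contains the graph of a continuous function $Y\to Z$.
\end{lemma}
\begin{proof}
For each $w\in Y$ choose $z_w\in G(w)$, a convex neighbourhood $Z_w$ of $G(w)$ in $Z$, and $\delta_w>0$ such that $G(y)\subset Z_w\subset\Omega(y)$ whenever $d(y,w)<2\delta_w$. Let $(\varphi_w)$ be a locally finite partition of unity subordinate to the open balls of centre $w$ and radius $\delta_w$, and put $g(y)=\sum_w\varphi_w(y)z_w$. Given $y$, let $w^*$ maximize $\delta_w$ among the indices with $\varphi_w(y)>0$. These indices, and $y$ itself, are at distance less than $2\delta_{w^*}$ from $w^*$. Hence $g(y)\in Z_{w^*}\subset\Omega(y)$.
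\end{proof}

\section{On the inverse maximum theorem}\label{inverse}

Let $Y$ and $Z$ be as above. To a non-empty closed set $G\subset Y\times Z$ we associate the function
\[
\kappa_G(y,z)=\sup_{\|v\|\leq1}\ \inf_{(y',z')\in G}\big\{\langle v,z-z'\rangle+d(y,y')\big\}.
\]
It serves as a distance to $G$ that is convex in $z$. Clearly $\kappa_G\leq\kappa_{G'}$ when $G'\subset G$.

\begin{lemma}\label{gauge}
The function $\kappa_G$ is $1$-Lipschitz and convex in $z$, and
\[
d(y,\dom G)\leq\kappa_G(y,z)\leq d((y,z),G).
\]
Moreover, $\kappa_G(y,z)=0$ if, and only if, $z\in\cconv G(y)$.
\end{lemma}
\begin{proof}
For fixed $v$, the infimum is the sum of $\langle v,z\rangle$ and a $1$-Lipschitz function of $y$, and it is at most $d((y,z),G)$. For $v=0$ it equals $d(y,\dom G)$. This proves the first sentence.

If $z\in\cconv G(y)$, then for each $v$ some $z'\in G(y)$ satisfies $\langle v,z-z'\rangle\leq0$, so $\kappa_G(y,z)=0$. If $G(y)=\emptyset$, then $\kappa_G(y,z)\geq d(y,\dom G)>0$. Finally, let $G(y)\neq\emptyset$ and $z\notin\cconv G(y)$. By separation and upper hemicontinuity, there are a unit vector $v$ and $\gamma,\delta>0$ such that $\langle v,z-z'\rangle>\gamma$ whenever $(y',z')\in G$ and $d(y,y')<\delta$. Using the vector $sv$ with $s>0$ small, we get $\kappa_G(y,z)\geq\min\{s\gamma,\delta-s\diam Z\}>0$.
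\end{proof}

The next result is a concave variant of Komiya's theorem \cite{Komiya}.

\begin{proposition}\label{komiya}
A Kakutani correspondence $B:Y\tos Z$ is the argmax correspondence of $-\kappa_B$, which is continuous and concave in $z$. If $Y\subset\R^m$ and $Z\subset\R^n$, then $B$ is also the argmax correspondence, on $Y\times Z$, of a $C^\infty$ function on $\R^m\times\R^n$ that is concave in $z$.
\end{proposition}
\begin{proof}
The first part follows from Lemma \ref{gauge}. For the second, fix a smooth convex $h:\R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. Given $(y_0,z_0)\in(Y\times Z)\setminus B$, there are $v$, $c$ and an open ball $V$ around $y_0$ such that $\langle v,z\rangle<c<\langle v,z_0\rangle$ for all $y\in V\cap Y$ and $z\in B(y)$. Take a smooth $\chi\geq0$ supported in $V$ with $\chi(y_0)>0$. Then $\chi(y)h(\langle v,z\rangle-c)$ is smooth, non-negative, convex in $z$, zero on $B$ and positive at $(y_0,z_0)$. By the Lindel\"of property, countably many such functions $f_k$ have $B$ as their common zero set in $Y\times Z$. Choose $c_k>0$ so that the derivatives of $c_kf_k$ of order at most $k$ are bounded by $2^{-k}$ on the ball of radius $k$. The function $-\sum_kc_kf_k$ has the required properties.
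\end{proof}

In our application $B$ is not given. We know only a set $E$ that it must contain, and a decreasing sequence of sets $L_k$ of increasingly good replies. The closer a point is to $E$, the better it needs to be. The following theorem provides a \emph{closed} set $\Gamma$ of sufficiently good points, and then places $B$ arbitrarily near $\Gamma$. The order of the quantifiers matters, since the set $O$ will depend on the sets $\Gamma$ of the other players.

\begin{theorem}\label{selection}
Assume that $\diam(Y\times Z)\leq1$. Let $E\subset Y\times Z$ be non-empty and closed, and put $\kappa=\kappa_E$ and $H=\{\kappa=0\}$. Let $L_0\supset L_1\supset\cdots$ be correspondences $Y\tos Z$ with measure convex values, such that each $L_k$ contains $E$ and a Kakutani correspondence $D_k$. Then there is a closed set $\Gamma$, with $H\subset\Gamma\subset L_0$, such that:
\begin{enumerate}
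\item[(i)] $\Gamma\cap\{\kappa<2^{-k}\}\subset L_k$, for all $k\geq0$;
\item[(ii)] for every open set $O\supset\Gamma\setminus H$ there is a Kakutani correspondence $B\subset H\cup O$ such that $B(y)=\cconv E(y)$ if $y\in\dom E$, and $B(y)$ is a single point otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $a_k=2^{-k}$ and $P=\dom E$. By Lemma \ref{gauge} and measure convexity,
\begin{equation}\label{hull}
\{\kappa_G=0\}\subset L_k,\mbox{ for every non-empty closed }G\subset L_k.
\end{equation}
In particular $H\subset L_k$ for all $k$. We will use the following observation twice. If $F_k$ are closed sets and $\kappa\leq4a_k$ on $F_k$, then $H\cup\bigcup_kF_k$ is closed. Indeed, a convergent sequence in this union either has infinitely many terms in one piece, or has $\kappa\to0$ along it.

\medskip\noindent\emph{Step 1: the set $\Gamma$.}
The correspondence $D'_k(y)=\conv(D_k(y)\cup D_{k+1}(y))$ is closed, because its points have the form $(1-s)z+sz'$ with $z\in D_k(y)$, $z'\in D_{k+1}(y)$ and $s\in[0,1]$. It is contained in $L_k$. Define
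\[
Q_k=H\cup\bigcup_{j\geq k}\big(D'_j\cap\{\kappa\leq a_j\}\big)\quad\mbox{and}\quad P_k=\dom Q_k.
\]
These sets are closed and decrease with $k$, and $Q_k\subset L_k\cap\{\kappa\leq a_k\}$. We have $P\subset P_k$, and $P_0=Y$ because $\kappa\leq1$. By Lemma \ref{gauge}, $d(y,P)\leq a_k$ for all $y\in P_k$. Also,
\begin{equation}\label{far}
y\notin P_k\mbox{ and }z\in D'_k(y)\quad\Longrightarrow\quad\kappa(y,z)>a_k.
\end{equation}
Now put
\[
G_k=Q_k\cup D'_{k+1},\qquad S_k=\{a_{k+1}\leq\kappa\leq4a_k\},\qquad\Gamma_k=S_k\cap\{\kappa_{G_k}=0\},
\]
and $\Gamma=H\cup\bigcup_{k\geq0}\Gamma_k$. The set $\Gamma$ is closed, and $\Gamma_k\subset L_k$ by \eqref{hull}. Thus $\Gamma\subset L_0$. If a point of $\Gamma_j$ satisfies $\kappa<a_k$, then $a_{j+1}<a_k$, that is, $j\geq k$. This proves (i).

To prove (ii), fix an open set $O\supset\Gamma\setminus H$ and let $W=Y\setminus P$. If $W$ is empty we take $B=H$, so assume that it is not.

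\medskip\noindent\emph{Step 2: admissible errors.}
With the convention $\inf\emptyset=+\infty$, let
\[
m_k(y)=\min\big\{a_k,\ \inf\{\kappa_{G_k}(y,z):(y,z)\in S_k\setminus O\}\big\}.
\]
The set $S_k\setminus O$ is closed, and $\kappa_{G_k}$ is positive on it because $\Gamma_k\subset\Gamma\setminus H\subset O$. As $Z$ is compact, $m_k$ is positive and lower semicontinuous. Hence
\[
\eta_k(y)=\tfrac12\min_{0\leq j\leq k}\ \inf_{y'\in Y}\{m_j(y')+d(y,y')\}
\]
is positive and continuous, and $\eta_{k+1}\leq\eta_k<m_k\leq a_k$. In particular,
\begin{equation}\label{tolerance}
(y,z)\in S_k\mbox{ and }\kappa_{G_k}(y,z)\leq\eta_k(y)\quad\Longrightarrow\quad(y,z)\in O.
\end{equation}

\medskip\noindent\emph{Step 3: a continuous choice of level.}
For $y\in W$ define
\[
\tau(y)=\sum_{k\geq1}\max\Big\{0,\ 1-\frac{d(y,P_k)}{\eta_k(y)}\Big\}.
\]
The terms lie in $[0,1]$ and do not increase with $k$. The $k$-th one vanishes if $d(y,P)\geq2a_k$, since then $d(y,P_k)\geq a_k$. So $\tau$ is finite and continuous on $W$. Each term is continuous on $Y$ and equals $1$ on $P$. Therefore $\tau(y_n)\to\infty$ whenever a sequence $y_n\in W$ converges to a point of $P$. From the monotonicity of the terms, and from $P_0=Y$, we obtain for all $k\geq0$
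\begin{equation}\label{level}
y\in P_k\ \Longrightarrow\ \tau(y)\geq k,\qquad\quad \tau(y)>k-1\ \Longrightarrow\ d(y,P_k)<\eta_k(y).
\end{equation}

Consider the closed convex-valued correspondences
\[
M_k=\{(y,z):~\kappa(y,z)\leq2a_k\mbox{ and }\kappa_{Q_k}(y,z)\leq\eta_k(y)\}.
\]
They decrease with $k$. If $\tau(y)>k-1$, then \eqref{level} gives $(y',z)\in Q_k$ with $d(y,y')<\eta_k(y)\leq a_k$. In that case $z\in M_k(y)$, because $\kappa$ and $\kappa_{Q_k}$ are $1$-Lipschitz.

Given $y\in W$, write $\tau(y)=k+s$, with $k$ an integer and $0\leq s<1$, and put
\begin{align*}
M(y)&=(1-s)M_k(y)+sM_{k+1}(y),\\
R(y)&=(1-s)D_{k+1}(y)+sD_{k+2}(y),\qquad\rho(y)=2^{2-\tau(y)},
\end{align*}
where terms with coefficient zero are omitted. Both $M$ and $R$ have non-empty convex values. They are closed in $W\times Z$, because $Z$ is compact and the weight given to each $M_j$ or $D_j$ is a continuous function of $\tau(y)$.

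We have $M(y)\subset M_k(y)$ and $R(y)\subset D'_{k+1}(y)$. Moreover, $y\notin P_{k+1}$ by \eqref{level}. Using \eqref{far}, we conclude that all $q\in M(y)$ and $r\in R(y)$ satisfy
\begin{gather}
\kappa(y,q)\leq2a_k<\rho(y)\leq4a_k,\qquad\kappa(y,r)>a_{k+1},\label{ends1}\\
\kappa_{G_k}(y,q)\leq\eta_k(y),\qquad\kappa_{G_k}(y,r)=0.\label{ends2}
\end{gather}

\medskip\noindent\emph{Step 4: the correspondence $B$.}
On the open set $\Delta=\{(y,q,r)\in W\times Z\times Z:\kappa(y,q)<\rho(y)\}$ define
\[
\Phi(y,q,r)=q+\lambda(r-q),
\]
where $\lambda$ is the largest number in $[0,1]$ such that $\kappa(y,q+\lambda(r-q))\leq\rho(y)$. By convexity, $\kappa(y,q+\mu(r-q))$ is less than $\rho(y)$ for $0\leq\mu<\lambda$, and it is greater than $\rho(y)$ for $\lambda<\mu\leq1$. Each of these strict inequalities persists under small changes of $(y,q,r)$. Hence $\lambda$ and $\Phi$ are continuous on $\Delta$. Furthermore,
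\begin{equation}\label{trunc}
\kappa(y,\Phi(y,q,r))=\min\{\kappa(y,r),\rho(y)\}.
\end{equation}

Let $q\in M(y)$, $r\in R(y)$ and $z=\Phi(y,q,r)$. By \eqref{ends1} and \eqref{trunc}, $(y,z)\in S_k$. By \eqref{ends2} and convexity, $\kappa_{G_k}(y,z)\leq\eta_k(y)$. So $(y,z)\in O$, by \eqref{tolerance}. This shows that the open set
\[
\Omega=\{(y,q,r)\in\Delta:~(y,\Phi(y,q,r))\in O\}
\]
contains the Kakutani correspondence $y\mapsto M(y)\times R(y)$. By Lemma \ref{cellina}, it contains the graph of a continuous map $(q,r):W\to Z\times Z$.

The function $\beta(y)=\Phi(y,q(y),r(y))$ is continuous on $W$, its graph lies in $O$, and $\kappa(y,\beta(y))\leq\rho(y)$ by \eqref{trunc}. Let $B$ be the union of $H$ and the graph of $\beta$. If $(y_n,\beta(y_n))\to(y,z)$ with $y\in P$, then $\rho(y_n)\to0$, so $(y,z)\in H$. Thus $B$ is closed. Its values are those stated in (ii), by Lemma \ref{gauge}.
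\end{proof}

\section{Equivalence results for secure games}\label{games}

We work with a family of games indexed by a non-empty metric space $T$. A single game corresponds to a one-point space. Put $X=T\times C$ and $Y_i=T\times\prod_{j\neq i}C_j$. For $x\in X$, the symbol $x_{-i}\in Y_i$ now includes the parameter. When dealing with player $i$, we regard subsets of $X$ as correspondences $Y_i\tos C_i$. After rescaling the sets $C_i$ and truncating the metric of $T$, we assume that $\diam X\leq1$.

A \emph{family of games} is given by functions $\theta_i:X\to\R$, and its \emph{equilibrium graph} is
\[
E=\{(t,c)\in X:~c\in\NE(\theta(t,\cdot))\}.
\]
We write $E_i$ for $E$ seen as a correspondence $Y_i\tos C_i$.

A set $A\subset X$ is an \emph{upper set} of $\theta_i$ if $x\in A$ and $\theta_i(x')\geq\theta_i(x)$ imply $x'\in A$. Of any two upper sets of $\theta_i$, one contains the other. A \emph{guarantee} of player $i$ is a triple $(V,A,D)$, where $V\subset Y_i$ is open, $A$ is an upper set of $\theta_i$, and $D:V\tos C_i$ is a Kakutani correspondence with $D(y)\subset\mco A(y)$ for all $y\in V$.

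We say that the family is \emph{secure} if every $x\in X\setminus E$ admits a neighbourhood $U$ in $X$ and guarantees $(V_i,A_i,D_i)$, $i=1,\dots,p$, with $x_{-i}\in V_i$, such that
\begin{equation}\label{secure}
\mbox{for each }x'\in U\mbox{ there is a player }i\mbox{ with }x'_i\notin\mco A_i(x'_{-i}).
\end{equation}
For a single game in finite dimension and $A_i=\{\theta_i\geq\alpha_i\}$, this is the continuous security of Barelli and Meneghel \cite{BM}, which does not presuppose quasi-concavity. The definition also covers both of Reny's conditions, in the following sense.

\begin{proposition}\label{classes}
\begin{enumerate}
\item[(i)] Every bounded better-reply secure game is correspondence secure.
\item[(ii)] For every non-empty $T\subset\B$, the family $(\theta,x)\mapsto\theta_i(x)$ on $T\times C$ is secure.
\item[(iii)] If $C$ is finite-dimensional, every quasi-concave correspondence secure game is secure.
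\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) is due to Reny \cite{Reny16}; we prove it together with (ii). Let $\theta$ be bounded and better-reply secure, let $x\notin\NE(\theta)$, and let $\sigma_i$ be the supremum of the payoffs that player $i$ can secure at $x$. There are $\varepsilon>0$ and a neighbourhood $U$ of $x$ in $C$ such that each $x'\in U$ satisfies $\theta_i(x')<\sigma_i-3\varepsilon$ for some $i$. Otherwise, boundedness would give a point $(x,u)$ in the closure of the graph of $\theta$ with $u_i\geq\sigma_i$ for all $i$, contrary to better-reply security. Shrinking $U$, choose $z_i\in C_i$ with $\theta_i(z_i,x'_{-i})\geq\sigma_i-\varepsilon$ for all $x'\in U$. The constant correspondences $D_i=\{z_i\}$ give (i).

If $\|\theta'-\theta\|<\varepsilon$ and $x'\in U$, then $\theta'_i(z_i,x'_{-i})\geq\sigma_i-2\varepsilon$ for every $i$, while $\theta'_i(x')<\sigma_i-2\varepsilon$ for some $i$. The upper sets $A_i=\{(\theta',x')\in T\times C:\theta'_i(x')\geq\sigma_i-2\varepsilon\}$ have measure convex values, and (ii) follows.

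For (iii), take $U$ and $D_i$ from the definition of correspondence security at $x$, and let
\[
A_i=\{w\in C:~\theta_i(w)\geq\theta_i(z,x''_{-i})\mbox{ for some }x''\in U\mbox{ and }z\in D_i(x'')\}.
\]
This upper set has convex values, by quasi-concavity, so $\mco A_i(y)=A_i(y)$. Together with $y\mapsto D_i(x_i,y)$, defined near $x_{-i}$, it forms a guarantee, and \eqref{secure} holds.
\end{proof}

We now state the main result. Part (b) will be used only in Section \ref{retraction}.

\begin{theorem}\label{main}
Let $\theta$ be a secure family of games with equilibrium graph $E$. Then there are continuous functions $\vartheta_i:T\times C\to\R$, concave in the strategy of player $i$, such that
\[
\NE(\vartheta(t,\cdot))=\NE(\theta(t,\cdot)),\mbox{ for all }t\in T.
\]
Their best-reply correspondences $B_i:Y_i\tos C_i$ can be chosen with the following properties.
\begin{enumerate}
\item[(a)] $B_i(y)=\cconv E_i(y)$ if $E_i(y)\neq\emptyset$, and $B_i(y)$ is a single point otherwise.
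\item[(b)] $B_i\subset N_i$, where $N_i\subset X$ is any prescribed open set such that $Y_i$ is covered by the domains $V$ of guarantees $(V,A,D)$ of player $i$ satisfying $\mco A(y)\subset N_i(y)$ for all $y\in V$.
\end{enumerate}
\end{theorem}

If no set $N_i$ is prescribed we take $N_i=X$, which satisfies the condition in (b). To prove the theorem we need the following lemma, a locally finite version of the gluing argument in \cite{MMT,BM}.

\begin{lemma}\label{levels}
Under the assumptions of Theorem \ref{main}, the set $E$ is closed and non-empty. Moreover, for each $i$ there are correspondences $N_i\supset L_{i,0}\supset L_{i,1}\supset\cdots$ such that every $L_{i,k}$ has measure convex values, contains $E$ and contains a Kakutani correspondence, and
\begin{equation}\label{shrink}
\bigcap_{i=1}^pL_{i,k}\subset\{x\in X:~d(x,E)<2^{-k-1}\},\mbox{ for all }k\geq0.
\end{equation}
\end{lemma}
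\begin{proof}
Let $(V,A,D)$ be a guarantee of player $i$, and let $e\in E$ with $e_{-i}\in V$. The set $A(e_{-i})$ is non-empty because $D(e_{-i})$ is, and $e_i$ is a best reply to $e_{-i}$. As $A$ is an upper set,
\begin{equation}\label{eq-in}
e\in E\mbox{ and }e_{-i}\in V\quad\Longrightarrow\quad e\in A.
\end{equation}
In the definition of security, we may take $U$ open and so small that its projection on each $Y_i$ lies in $V_i$. Then $U\cap E=\emptyset$, by \eqref{secure} and \eqref{eq-in}. Hence $E$ is closed.

Let $X_k=\{x:d(x,E)\geq2^{-k-1}\}$, where $d(x,\emptyset)=+\infty$. By paracompactness, $X_k$ is covered by a locally finite family of closed subsets of $X$, each contained in one of the neighbourhoods $U$. Since $C_i$ is compact, the projections of these subsets on $Y_i$ are closed and form a locally finite indexed family. To each projection $F$ we attach the guarantee $(V,A,D)$ of player $i$ that comes with the chosen $U$, so that $F\subset V$. In addition, we take a locally finite closed cover of $Y_i$ refining the cover in (b), and attach to each of its members $F$ a guarantee from (b) with $F\subset V$.

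Let $\mathcal F_{i,k}$ consist of the quadruples $(F,V,A,D)$ arising from this last cover and from $X_0,\dots,X_k$. Define
\[
L_{i,k}(y)=\bigcap\{\mco A(y):~(F,V,A,D)\in\mathcal F_{i,k},\ y\in F\}.
\]
These correspondences decrease with $k$, have measure convex values and lie in $N_i$. They contain $E$ by \eqref{eq-in}. By \eqref{secure}, no point of $X_k$ belongs to $L_{i,k}$ for all $i$, which is \eqref{shrink}.

Fix $i$, $k$ and $y\in Y_i$. Among the finitely many quadruples of $\mathcal F_{i,k}$ with $y\in F$, choose one, $(F_y,V_y,A_y,D_y)$, whose upper set is smallest. By local finiteness, $y$ has an open neighbourhood $V'_y\subset V_y$ that meets only those sets $F$ which contain $y$. Then
\[
D_y(y')\subset\mco A_y(y')\subset L_{i,k}(y'),\mbox{ for all }y'\in V'_y.
\]
Let $(\varphi_y)$ be a locally finite partition of unity with $\supp\varphi_y\subset V'_y$. The sum $D_{i,k}=\sum_y\varphi_yD_y$ is a Kakutani correspondence, and it lies in $L_{i,k}$ by convexity.

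Finally, fix $t\in T$. The Kakutani--Fan--Glicksberg theorem, applied to the product of the $D_{i,0}$ at the parameter $t$, gives a point of $\bigcap_iL_{i,0}$. So $E\neq\emptyset$, by \eqref{shrink}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For each $i$, apply Theorem \ref{selection} to $E_i$ and the sequence $(L_{i,k})_k$. We obtain closed sets $H_i$ and $\Gamma_i$ with $E\subset H_i\subset\Gamma_i\subset L_{i,0}\subset N_i$.

We claim that $\bigcap_i\Gamma_i=E$. Suppose that $x\in\bigcap_i\Gamma_i$ and $d(x,E)>0$, and let $k\geq0$ be the least integer with $d(x,E)\geq2^{-k-1}$. If $k=0$, then $x\in L_{i,k}$ for all $i$. If $k\geq1$, then $\kappa_{E_i}(x)\leq d(x,E)<2^{-k}$, and again $x\in L_{i,k}$ for all $i$, by Theorem \ref{selection}(i). Both cases contradict \eqref{shrink}, and the claim follows.

Consider the open sets
\[
O_i=\{x\in N_i:~d(x,\Gamma_i)<\max_jd(x,\Gamma_j)\}.
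\]
No point lies in all of them. Since the sets $\Gamma_j$ are closed, the claim gives $\Gamma_i\setminus E\subset O_i$. Hence Theorem \ref{selection}(ii) provides Kakutani correspondences $B_i$ satisfying (a) and
\[
E\subset B_i\subset H_i\cup O_i\subset E\cup O_i\subset N_i.
\]
Therefore (b) holds and $\bigcap_iB_i=E$. By Proposition \ref{komiya}, the payoffs $\vartheta_i=-\kappa_{B_i}$ have the $B_i$ as best-reply correspondences, so their equilibrium graph is $E$.
\end{proof}

\begin{remark}
The proof uses the payoffs only through comparisons. It therefore applies to complete and transitive preferences, whether or not they have a utility representation. By Remark \ref{examples} and Proposition \ref{classes}(ii), it also applies to better-reply secure mixed extensions of bounded Borel games on compact metric spaces. In that case the new payoffs are continuous and concave in the own mixed strategy, but we do not claim that they are multilinear.
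\end{remark}

In finite dimension we obtain the following equivalences.

\begin{corollary}\label{finite}
Let $C_i\subset\R^{n_i}$ for all $i$. The following classes of games on $C$ give rise to the same collection of equilibrium sets:
\begin{enumerate}
\item[(i)] concave games with $C^\infty$ payoffs;
\item[(ii)] continuous quasi-concave games;
\item[(iii)] pseudo-continuous quasi-concave games;
\item[(iv)] bounded quasi-concave better-reply secure games;
\item[(v)] quasi-concave correspondence secure games;
\item[(vi)] secure games.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition \ref{classes}, each of the classes (i), (ii), (iv), (v), (vi) is contained in the next. The equilibrium set of a secure game is $\bigcap_iB_i$, with $B_i$ as in Theorem \ref{main}, and Proposition \ref{komiya} makes the $B_i$ the best replies of a game in class (i). The equivalence of (ii) and (iii) is Cotrina's observation: by Scalzo's theorem \cite[Proposition 2.2]{Cotrina}, a pseudo-continuous function on a connected space is a strictly increasing function of a continuous one, and such a rescaling affects neither quasi-concavity nor best replies.
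\end{proof}

\begin{remark}\label{spheres}
This collection does not contain every non-empty compact set, even among those whose sections have at most one point. Let $C_1=C_2$ be the closed unit ball of $\R^n$ and
\[
E=\{(w,2w):\|w\|=1/2\}\cup\{(2w,w):\|w\|=1/2\}.
\]
Suppose that $E$ is the equilibrium set of a secure game. By Theorem \ref{main}(a), it is the solution set of $x_1=\beta_1(x_2)$, $x_2=\beta_2(x_1)$, where the $\beta_i$ are continuous and $\beta_i(w)=2w$ for $\|w\|=1/2$. Let $\pi$ be the projection onto the ball $K=\{\|w\|\leq1/2\}$. By Brouwer's theorem, the map
\[
(x_1,x_2)\mapsto\big(\pi(x_1+x_2-\beta_2(x_1)),\ \pi(x_1+x_2-\beta_1(x_2))\big)
\]
has a fixed point in $K\times K$. At that point $x_2-\beta_2(x_1)=\lambda x_1$ with $\lambda\geq0$, and $\lambda=0$ unless $\|x_1\|=1/2$. The latter would give $\|x_2\|\geq1$. Thus $x_2=\beta_2(x_1)$ and, symmetrically, $x_1=\beta_1(x_2)$. This is impossible, since $E$ does not meet $K\times K$.
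\end{remark}

Reny's existence theorem needs only quasi-concavity, in any dimension. The next result shows that the reduction behaves differently, so that $\mco$ cannot be replaced by $\conv$ in the definition of a secure family.

\begin{theorem}\label{sharp}
Assume that at least two of the sets $C_i$ have more than one point. The following are equivalent:
\begin{enumerate}
\item[(i)] every $C_i$ is finite-dimensional;
\item[(ii)] every bounded quasi-concave better-reply secure game on $C$ has the same equilibria as some continuous quasi-concave game on $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary \ref{finite}, (i) implies (ii). Conversely, suppose that $C_1$ is infinite-dimensional. We may assume that $0\in C_1$ and discard the players who have a single strategy.

Choose linearly independent points $c,z_1,z_2,\dots$ of $C_1$ with $z_n\to0$, and let $K=\{0,z_1,z_2,\dots\}$. The compact convex set $\cconv K$ is infinite-dimensional, so every finite-dimensional subspace meets it in a closed nowhere dense subset. By Baire's theorem there is $a\in\cconv K$ outside the linear span of $K\cup\{c\}$. In particular,
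\begin{equation}\label{indep}
a\notin\conv(K\cup\{c\})\quad\mbox{and}\quad[a,c]\cap K=\emptyset.
\end{equation}
For $j\geq2$, choose a non-degenerate segment $I_j\subset C_j$ with midpoint $b_j$, and a point $e_j\in I_j$ which is neither $b_j$ nor an endpoint. Put $b=(b_j)_{j\geq2}$ and $e=(e_j)_{j\geq2}$. Let $F$ be the finite set of profiles obtained from $b$ by replacing exactly one coordinate $b_j$ with an endpoint of $I_j$. Define
\[
W_1(x_{-1})=\begin{cases}\conv(K\cup\{c\}),&x_{-1}=b,\\ [a,c],&x_{-1}\in F,\\ \{c\},&\mbox{otherwise},\end{cases}
\qquad
W_j(x_{-j})=\begin{cases}I_j,&x_1\in K\cup\{a\},\\ \{e_j\},&\mbox{otherwise},\end{cases}
\]
and let $\theta_i$ be $1$ on $W_i$ and $0$ elsewhere.

This game is quasi-concave. Each player has a strategy, $c$ or $e_j$, that always pays $1$. Hence $\NE(\theta)=\bigcap_iW_i$. Considering the cases $x_1\in K$, $x_1=a$ and $x_1\notin K\cup\{a\}$, and using \eqref{indep}, we find
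\[
\NE(\theta)=(K\times\{b\})\cup(\{a\}\times F)\cup\{(c,e)\}.
\]
This set is closed, and outside it some player receives $0$. So if $(x,u)$ lies in the closure of the graph of $\theta$ and $x\notin\NE(\theta)$, then $u_i=0$ for some $i$. That player can secure $1$. Thus $\theta$ is better-reply secure.

Now let $\vartheta$ be a continuous quasi-concave game with $\NE(\vartheta)\supset\NE(\theta)$. Its best-reply sets are closed and convex. The best replies of player $1$ to $b$ include $K$, and hence $a$. For $j\geq2$, the best replies of player $j$ to the other coordinates of $(a,b)$ include both endpoints of $I_j$, and hence $b_j$. Therefore $(a,b)\in\NE(\vartheta)\setminus\NE(\theta)$, and (ii) fails.
\end{proof}

\section{A retraction onto continuous games}\label{retraction}

Taking $T=\B$ in Theorem \ref{main} gives a continuous concave replacement that depends continuously on the game. We now refine this, so that continuous games are left unchanged and nearly continuous games are changed only slightly. Recall that, in finite dimension, $\B$ consists of all bounded quasi-concave better-reply secure games.

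\begin{theorem}\label{retract}
Let $\K$ be either the set of continuous quasi-concave games on $C$, or the set of continuous concave games on $C$. There is a continuous map $\Psi:\B\to\K$ such that, for all $\theta\in\B$,
\[
\NE(\Psi(\theta))=\NE(\theta)\quad\mbox{and}\quad\|\Psi(\theta)-\theta\|\leq9\inf_{u\in\K}\|\theta-u\|.
\]
In particular, $\Psi$ is the identity on $\K$.
\end{theorem}
\begin{proof}
The set $\K$ is closed in $\B$, and it is stable under adding constants and taking finite playerwise minima. Let $T=\B\setminus\K$, which we may assume non-empty. The function $\delta(\theta)=\inf_{u\in\K}\|\theta-u\|$ is continuous and positive on $T$.

First, we approximate the games of $T$ without regard to their equilibria. Take a locally finite partition of unity $(\varphi_u)_{u\in\K}$ on $T$ with
\[
\supp\varphi_u\subset\{\theta\in T:~\|\theta-u\|<2\delta(\theta)\}.
\]
Put $\psi_u=\varphi_u/\max_{u'}\varphi_{u'}$ and
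\[
g_i(\theta,x)=\min\big\{u_i(x)+4\delta(\theta)(1-\psi_u(\theta)):~u\in\K,\ \theta\in\supp\varphi_u\big\}.
\]
Then $g(\theta,\cdot)\in\K$. Every term exceeds $\theta_i(x)-2\delta(\theta)$, and a term with $\psi_u(\theta)=1$ is less than $\theta_i(x)+2\delta(\theta)$. Hence
\begin{equation}\label{approx}
|g_i(\theta,x)-\theta_i(x)|<2\delta(\theta).
\end{equation}
To see that $g_i$ is continuous, fix $\theta^0\in T$ and let $I$ be the finite set of those $u$ with $\theta^0\in\supp\varphi_u$. For $\theta$ near $\theta^0$, all indices in the minimum belong to $I$, and $\|\theta-u\|<2\delta(\theta)$ for all $u\in I$. If $u\in I$ and $\theta\notin\supp\varphi_u$, the corresponding term would exceed $\theta_i(x)+2\delta(\theta)$, so including it changes nothing. Thus, near $\theta^0$, the function $g_i$ is a minimum over the fixed finite set $I$.

Next, for $y=(\theta,x_{-i})\in Y_i$ write $\delta(y)=\delta(\theta)$ and $v_i(y)=\max_{z\in C_i}g_i(y,z)$. By Berge's theorem the set
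\[
N_i=\{(y,z):~g_i(y,z)>v_i(y)-6\delta(y)\}
\]
is open. We check that it satisfies the condition in Theorem \ref{main}(b), for the family $(\theta,x)\mapsto\theta_i(x)$. Given $y$, let $z^*$ maximize $g_i(y,\cdot)$, and put $\alpha=v_i(y)-3\delta(y)$ and $A=\{(\theta',x')\in T\times C:\theta'_i(x')\geq\alpha\}$. The set
\[
V=\{y'\in Y_i:~g_i(y',z^*)-2\delta(y')>\alpha>v_i(y')-4\delta(y')\}
\]
is an open neighbourhood of $y$. By \eqref{approx}, $z^*\in A(y')\subset N_i(y')$ for all $y'\in V$. As $A$ has measure convex values, $(V,A,\{z^*\})$ is a guarantee of the required kind.

By Proposition \ref{classes}(ii) and Theorem \ref{main}, there are Kakutani correspondences $B_i\subset N_i$ whose intersection is the equilibrium graph over $T$. For $\theta\in T$, $x\in C$ and $y=(\theta,x_{-i})$, define
\[
\Psi(\theta)_i(x)=\min\big\{g_i(y,x_i),\ v_i(y)-6\delta(y)-\delta(y)\kappa_{B_i}(y,x_i)\big\}.
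\]
The second entry is concave in $x_i$, so $\Psi(\theta)\in\K$. Since $B_i\subset N_i$, the minimum equals $v_i(y)-6\delta(y)$ when $x_i\in B_i(y)$, and it is strictly smaller otherwise. So the best replies of $\Psi(\theta)$ are given by the $B_i$, and $\NE(\Psi(\theta))=\NE(\theta)$.

From $0\leq\kappa_{B_i}\leq1$ we get $g_i-7\delta\leq\Psi(\theta)_i\leq g_i$. With \eqref{approx}, this gives $\|\Psi(\theta)-\theta\|\leq9\delta(\theta)$. The formula for $\Psi$ is jointly continuous in $(\theta,x)$ and $C$ is compact, so $\Psi$ is continuous on the open set $T$. Finally, put $\Psi(u)=u$ for $u\in\K$. Then $\|\Psi(\theta)-u\|\leq10\|\theta-u\|$ for all $\theta\in\B$ and $u\in\K$, so $\Psi$ is also continuous at the points of $\K$.
\end{proof}

As an illustration, we transfer two stability properties to $\B$. Let $Z$ be a non-empty compact convex subset of a Hilbert space. Kinoshita \cite{Kinoshita} proved that the fixed point set of a continuous map $f:Z\to Z$ has a connected component each of whose neighbourhoods contains a fixed point of every continuous self-map of $Z$ uniformly close enough to $f$. Browder \cite{Browder} proved that, for a continuous map $f:[0,1]\times Z\to Z$, the set $\{(s,z):f(s,z)=z\}$ has a connected subset that projects onto $[0,1]$. For earlier results on the essential stability of equilibria, see Yu and Xiang \cite{YX} and Carbonell-Nicolau \cite{CN}.

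\begin{corollary}
\begin{enumerate}
\item[(i)] For every $\theta\in\B$, the set $\NE(\theta)$ has a connected component each of whose neighbourhoods contains an equilibrium of every $\theta'\in\B$ close enough to $\theta$.
\item[(ii)] For every continuous path $(\theta^s)_{s\in[0,1]}$ in $\B$, the set $\{(s,x):x\in\NE(\theta^s)\}$ has a connected subset that projects onto $[0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\Psi$ be the retraction onto the continuous concave games, and let $f_i(\theta,x)$ be the unique maximizer on $C_i$ of $z\mapsto\Psi(\theta)_i(z,x_{-i})-\|z-x_i\|^2$. By Berge's theorem $f:\B\times C\to C$ is continuous. Every equilibrium of $\Psi(\theta)$ is a fixed point of $f(\theta,\cdot)$. Conversely, let $x$ be a fixed point, $z\in C_i$ and $0<\lambda\leq1$. Comparing $x_i$ with $x_i+\lambda(z-x_i)$ and using concavity, we get
\[
\Psi(\theta)_i(z,x_{-i})-\Psi(\theta)_i(x)\leq\lambda\|z-x_i\|^2.
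\]
Letting $\lambda\to0$ shows that $x\in\NE(\Psi(\theta))$. Thus the fixed point set of $f(\theta,\cdot)$ is $\NE(\theta)$, and the theorems of Kinoshita and Browder give (i) and (ii).
\end{proof}

\end{document}
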